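# Detecting Epidemics Against an Adversary: The Exact False-Positive Tolerance on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few reports of illness can reveal whether a sickness is spreading over a network or striking at random. Milling, Caramanis, Mannor and Shakkottai showed that this remains true when an adversary supplies almost half of the reports, provided the epidemic still fits in a small ball. We ask what becomes of this tolerance as the epidemic grows.

We answer exactly for random $d$-regular graphs, $d\ge3$, and for non-bipartite Ramanujan graphs with few short cycles. Suppose that order $k=o(n)$ of the $n$ nodes are infected, order $m=\omega(\log n)$ of them report at random, and the adversary sees these reports. The tolerable number of false positives per true report falls from one to zero at an explicit threshold, and inside the critical window it is given by the Gaussian distribution function. A greedy algorithm attains this tolerance, and above it no algorithm beats guessing asymptotically.

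For large epidemics, adversarial false positives therefore cost polynomially more data than random ones. On a random cubic graph with $n^{0.9}$ infections, $n^{0.2}$ reports withstand 99% random false positives, while $n^{0.64}$ reports cannot withstand 1% adversarial ones.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic Processes

**Keywords:** epidemic process, robust testing, Ramanujan graphs, cutoff

## 1. INTRODUCTION

An operator who sees a few thousand misbehaving phones must decide whether malware is passing between them. A health agency reading self-reported symptoms faces the same decision. Most infected nodes never report, and some reports are false. The false ones may even be planted by someone who wants to hide an outbreak or fake one.

Milling, Caramanis, Mannor and Shakkottai [15] let an adversary add $f$ false positives per true report. Their Median Ball Algorithm succeeds for every $f<1$, and they show that nothing succeeds at $f=1$. The positive result, however, requires a single ball that contains the epidemic and misses much of the graph. On an expander, such a ball ceases to exist while only a polynomially small fraction of the nodes is infected.

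The two theorems thus leave a question between them. *Once the epidemic has outgrown the ball, how many adversarial false positives can be tolerated?* One might expect every $f<1$ to remain tolerable for as long as the epidemic can be detected at all. We show that this is false, and find the exact value.

The answer compares two distances on a $d$-regular expander. Suppose there are about $m$ true reports, and go back to the time when about $m$ nodes were infected. A typical report descends from one of those nodes through a chain of transmissions. Its length is approximately Gaussian, with mean and variance
$$\mu=\frac{d-1}{d-2}\,\log\frac1q ,$$
where $q$ is the reporting probability. On the other hand, $m$ balls fill the graph once their radius exceeds
$$R=\log_{d-1}(n/m).$$
Reports with chains shorter than $R$ are visibly clustered, and the others can be passed off as random. The tolerance turns out to be the fraction of reports of the first kind.

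### 1.1 Related Work

The closest work is [15], whose model we use. Its authors also studied ball and tree tests without false positives [16], and noisy reports on weighted graphs [17]. Meirom *et al.* [14] detect large epidemics among overwhelming *random* false positives by counting local hotspots. Khim and Loh [10] develop permutation tests. These papers give sufficient conditions for detection. We know of no earlier converse in this problem that exploits an adversary with $f<1$.

In robust statistics, adversaries are known to raise the sample complexity of testing [1, 8]. Acharya, Sun and Zhang [1] obtain such bounds from couplings with small Hamming distance. Our converse uses that principle, with the coupling built one sample at a time as in Marton [13]. Displaying the union of two coupled samples refines the attack in Theorem 3 of [15]. Greedy removal of dense balls is familiar from clustering with outliers [6].

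Our analysis of the epidemic uses the classical branching approximation with "ghosts" [4] and the Chebyshev formula for non-backtracking walks [2]. Gaussian fluctuations of transmission chains on random graphs are known [5]. Lubetzky and Peres [11] obtained a Gaussian cutoff profile for random walk on Ramanujan graphs by combining a central limit theorem with non-backtracking mixing. We borrow that combination. The additional difficulty here is that an algorithm sees many dependent samples and can use some to locate the others.

### 1.2 Main Contributions

Throughout, infected nodes report independently and the adversary sees the true reports. The first three results concern the near-Ramanujan graphs of Definition 2, which include random $d$-regular graphs. They assume order $k=o(n)$ infections and order $m=\omega(\log n)$ true reports.

- **Exact Tolerance:** If $(R-\mu)/\sqrt R\to x\in[-\infty,\infty]$, the tolerance is $\Phi(x)$, where $\Phi$ is the standard normal distribution function (Theorems 2 and 3).

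- **Algorithm Development:** The *Ball Peeling Algorithm* attains this tolerance in time $O(n^2)$. When $x=\infty$, it handles every $f<1$ without knowing $f$, $q$ or the age of the epidemic.

- **Random versus Adversarial False Positives:** Let $k=n^a$ and $m=n^b$, and put
$$\kappa=\frac{(d-1)\log(d-1)}{d-2},\qquad b^*=\frac{\kappa a-1}{\kappa-1}.$$
The tolerance is $1$ for $b>b^*$ and $0$ for $b<b^*$. Whenever $b^*>0$, a strictly smaller exponent suffices against random false positives, for any fixed $f$ (Theorem 4).

- **General Graphs:** For sparse reports on any graph, we bound the tolerance from both sides by how well a fixed list of regions can locate the infection (Theorem 1). On a grid, an epidemic that covers a fraction $\beta$ of the nodes without wrapping around has tolerance $1-\beta$, given $\omega(\log n)$ sparse reports.

## 2. MODEL AND ALGORITHM

Limits are taken as $n\to\infty$, and logarithms are natural unless a base is shown. We write $X=\Theta_P(y)$ when $X/y$ and $y/X$ are both bounded in probability. The symbol $\Gamma_j$ denotes a sum of $j$ independent exponential variables of rate one.

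### The Infection Process

Let $G=(V,E)$ be a known graph with $n$ nodes. An *epidemic* starts at a uniformly random node. Each infected node passes it to each neighbor after an independent exponential time of rate one. We write $S(\tau)$ for the set infected by time $\tau$, and observe the process at time $t$, when the infected set is $S=S(t)$.

### The Reporting Process

Each node of $S$ reports independently with probability $q$. The true reports form the set $S_r$, of size $\sigma$. Under a *random sickness*, $\sigma$ has the same distribution, but $S_r$ is a uniformly random subset of $V$ of that size.

The algorithm sees a set $\bar S_r$, consisting of $S_r$ and $\lfloor f\sigma\rfloor$ further nodes, which may lie anywhere in the graph. Here $f\ge 0$ is constant. In all our regimes $\sigma=o_P(n)$, so there is room for these nodes with high probability. *Random* false positives are chosen uniformly. *Adversarial* ones are chosen with knowledge of $S_r$, the algorithm and the type of infection.

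A Type I error labels a random sickness an epidemic, and a Type II error does the reverse. The error probability is their average.

*Definition 1.* The problem has *tolerance* $f^*$ if both of the following hold.

1. For each $f<f^*$, some algorithm has error probability tending to $0$ against every adversary.
2. For each $f>f^*$, some adversary makes the error probability of every algorithm tend to $1/2$.

### 2.1 Graphs

Fix $d\ge3$, and put $D=d-1$ and $\lambda=d-2$. Implicit constants may depend on $d$.

*Definition 2.* A sequence of $d$-regular graphs is *near-Ramanujan* if

1. every adjacency eigenvalue except the top one has absolute value at most $2\sqrt D+o(1/\log n)$, and
2. there are at most $\sqrt n$ cycles of length at most $\sqrt{\log n}$.

A uniformly random $d$-regular graph has both properties with high probability. Huang and Yau [9] prove the eigenvalue bound $2\sqrt D+n^{-c}$ for some $c>0$. The second property follows from Markov's inequality, because the expected number of cycles of each length $\ell\le\sqrt{\log n}$ is $O(D^\ell)$. The non-bipartite Ramanujan graphs of [12] also qualify, as their girth is $\Omega(\log n)$.

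Below, *walk* always means a non-backtracking walk, one that never immediately reverses an edge. A walk is *closed* if it ends where it starts. Let $\pi$ be the uniform distribution on $V$.

**LEMMA 1.** *On near-Ramanujan graphs there is a nonnegative $\eta=o(1/\sqrt{\log n})$ with the following properties.*

*(a) Take any $N$ distinct directed edges. Let $p_j$ be the law of the endpoint of a uniformly random walk of length $j\ge1$ whose first edge is one of them. Then*
$$\|p_j-\pi\|_2\le 2j\,e^{\eta j}\sqrt{d/(ND^{j-1})}.$$

*(b) The number $W_\ell$ of closed walks of length $\ell\ge1$ satisfies*
$$W_\ell\le dD^{\ell-1}+2n(\ell+1)e^{\eta\ell}D^{\ell/2}.$$

PROOF. Let $A$ be the adjacency matrix. Choose $\eta$ so that its nontrivial eigenvalues have absolute value at most $2\sqrt D\cosh\eta$. Define
$$P_{-1}=0,\qquad P_0=I,\qquad P_{j+1}=AP_j-DP_{j-1}.$$
Then $P_j=D^{j/2}U_j\big(A/(2\sqrt D)\big)$, where $U_j$ is the Chebyshev polynomial of the second kind. Hence $P_j$ has norm at most $(j+1)e^{\eta j}D^{j/2}$ on vectors orthogonal to the constants.

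The endpoints of length-$j$ walks with first edge $(u,v)$ are counted by $P_{j-1}\mathbf 1_v-P_{j-2}\mathbf 1_u$. This is clear for $j=1,2$, and thereafter the counts obey the recursion defining $P_j$.

Sum this expression over the $N$ edges. The vectors counting their heads and their tails each have norm at most $\sqrt{dN}$. Projecting away the constants and dividing by $ND^{j-1}$ gives (a).

Summing instead over the neighbors $v$ of $u$ shows that $P_\ell-P_{\ell-2}$ counts all walks of length $\ell$. Its eigenvalue on the constants is $dD^{\ell-1}$, and taking the trace gives (b). □

### 2.2 Algorithm

The Median Ball Algorithm of [15] declares an epidemic if one ball of radius $r$ holds a fraction $\alpha$ of the reports. Our algorithm collects this fraction from many small balls, and charges each report to at most one of them. Its only parameter is $\alpha$.

**Algorithm 1** Ball Peeling Algorithm

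```
Input:  d-regular graph G; nonempty set of reports X
Output: Epidemic or Random

  total ← |X|
  r ← 1 + floor( log_{d-1}(n / total) )
  for all v in V do
    if |Ball(v, r) ∩ X| ≥ r then
      X ← X \ Ball(v, r)
    end if
  end for
  if total − |X| ≥ α · total then return Epidemic
  else return Random
```

One breadth-first search per node gives running time $O(n^2)$. Since $X$ only shrinks, every ball of radius $r$ contains fewer than $r$ nodes of $X$ at the end.

## 3. FALSE POSITIVES ON GENERAL GRAPHS

We first reduce the contest with the adversary to a question about the infected set alone. Define the *score* of a region $C\subseteq V$ by
$$\operatorname{score}(C)=\frac{|C\cap S|}{|S|}-\frac{|C|}{n}.$$
A *list* $\mathcal C$ is a deterministic family of regions, one family for each $n$. Its score is the largest score of a member. The next theorem uses nothing about how $S$ was generated.

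**THEOREM 1. [Detection and Localization]** *Let $S$ be any nonempty random subset of $V$ with $|S|=\Theta_P(k)$. Suppose $q\to0$ and $m=qk\to\infty$, and let $c\in[0,1]$.*

*(a) If some list with $\log|\mathcal C|=o(m)$ has score at least $c-o_P(1)$, then for each $f<c$ some algorithm has vanishing error against every adversary.*

*(b) If every list with $\log|\mathcal C|=O(m\log(n/m))$ has score at most $c+o_P(1)$, then for each $f>c$ some adversary drives the error of every algorithm to $1/2$.*

PROOF. Note that $\sigma=\Theta_P(m)$ and $m=o(n)$. Given $S$ and $\sigma$, the true reports of an epidemic form a uniform $\sigma$-subset of $S$.

(a) The size of $\bar S_r$ determines $\sigma$. Declare an epidemic if some $C\in\mathcal C$ contains at least $\big(|C|/n+(c+f)/2\big)\sigma$ reports. In an epidemic, the best-scoring region does so with high probability. In a random sickness, such a region would need $\big(|C|/n+(c-f)/2\big)\sigma$ true reports. By Hoeffding's inequality this has conditional probability at most $|\mathcal C|e^{-\sigma(c-f)^2/2}=o_P(1)$.

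(b) We couple the epidemic with a random sickness that shares as many reports as possible.

*Predicting the next report.* Put the true reports of the epidemic in random order $X_1,\dots,X_\sigma$. Let $H_i$ denote the history $(\sigma,X_1,\dots,X_{i-1})$. For $i\le\sigma$, let $\nu_i$ be the law of $X_i$ given $H_i$, and put
$$C_i=\{v:\nu_i(v)>1/n\},\qquad \delta_i=\nu_i(C_i)-|C_i|/n.$$
Thus $\delta_i$ is the total variation distance between $\nu_i$ and $\pi$.

Fix a constant $K$. By exchangeability, $C_i$ depends only on $\sigma$ and the unordered set $\{X_1,\dots,X_{i-1}\}$. Its possible values for $\sigma\le Km$ therefore form a list $\mathcal C$ with
$$\log|\mathcal C|\le\log\Big(Km\sum_{j\le Km}\binom nj\Big)=O(m\log(n/m)).$$
Set $\Delta=(\operatorname{score}(\mathcal C)-c)_++\sigma/|S|$. By hypothesis and bounded convergence, $E\Delta=o(1)+q=o(1)$.

Given $S$ and $H_i$, the node $X_i$ is uniform on $S$ with $i-1$ nodes removed. This law is within total variation distance $\sigma/|S|$ of the uniform law on $S$. Hence $\delta_i\le c+E[\Delta\mid H_i]$ whenever $i\le\sigma\le Km$, and
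$$E\Big[\mathbf 1_{\{\sigma\le Km\}}\sum_{i\le\sigma}(\delta_i-c)_+\Big]\le Km\,E\Delta=o(m).\tag{1}$$

*The coupling.* From $H_i$, $X_i$ and fresh randomness, draw $X_i'$ using a maximal coupling of $\nu_i$ and $\pi$. Given $H_i$ and the earlier draws, $X_i'$ is uniform and differs from $X_i$ with probability $\delta_i$. In particular, given $\sigma$, the $X_i'$ are independent and uniform.

The variables $(\mathbf 1_{\{X_i'\ne X_i\}}-\delta_i)\mathbf 1_{\{i\le\sigma\le Km\}}$ are martingale differences, and their sum has variance at most $Km$. By (1), there are at most $c\sigma+o_P(m)$ disagreements on the event $\sigma\le Km$. The coupling does not depend on $K$, which is arbitrary. So with high probability there are at most $\lfloor f\sigma\rfloor$ disagreements.

Complete the distinct values among the $X_i'$ to a $\sigma$-set $S_r'$ by adding uniformly random nodes. By symmetry, $S_r'$ has exactly the law of the true reports of a random sickness. With high probability,
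$$|S_r\cup S_r'|\le\sigma+\lfloor f\sigma\rfloor.\tag{2}$$

*The attack.* In an epidemic, the adversary samples $S_r'$ conditionally on $S_r$. In a random sickness, it treats the true reports as $S_r'$ and samples $S_r$ conditionally on them. If (2) holds, it displays $S_r\cup S_r'$, padded to the required size by a fixed rule. Otherwise it acts arbitrarily.

The pair $(S_r,S_r')$ has the same law in both cases. The two laws of $\bar S_r$ are therefore at total variation distance $o(1)$. □

A first application is the grid with wrapping edges, which is the graph simulated in [15]. By the shape theorem [7], there is a compact convex neighborhood $B$ of the origin with the following property. For every $\epsilon>0$, with probability tending to one as $t\to\infty$, the epidemic on $\mathbb Z^2$ started at the origin contains $(1-\epsilon)tB\cap\mathbb Z^2$ and lies in $(1+\epsilon)tB$.

**COROLLARY 1.** *On the $\sqrt n\times\sqrt n$ torus, let $t=\tau\sqrt n$, where $\tau>0$ is fixed and $\tau B\subset(-1/2,1/2)^2$. If $q\to0$ and $qn=\omega(\log n)$, the tolerance is $1-\beta$, where $\beta$ is the area of $\tau B$.*

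PROOF. With high probability the epidemic does not wrap around. So $|S|/n\to\beta$ in probability, and the $n$ translates of $tB$ form a list of score $1-\beta-o_P(1)$. No region scores more than $1-|S|/n$. Apply both parts of Theorem 1. □

## 4. EPIDEMICS ON EXPANDERS

From now on $G$ is near-Ramanujan and $k=e^{\lambda t}$. To compute scores, we unfold the epidemic onto the tree of walks from the source.

Give each nonempty walk an independent exponential clock of rate one. The *birth time* $T_w$ of a walk $w$ is the sum of the clocks of its nonempty prefixes, including $w$ itself. Its *parent* is obtained by deleting the last edge.

The empty walk is *real*. Another walk is real if its parent is real and no real walk born earlier has the same endpoint. All remaining walks are *ghosts*. The real walks have distinct endpoints, and these endpoints evolve exactly as the epidemic.

Call a walk *live* if it is unborn but its parent is born. The live walks form a Markov branching process with $d$ initial individuals, each replaced by $D$ others at rate one. If $Y(\tau)$ walks are born by time $\tau$, then $2+\lambda Y(\tau)$ are live. We use two standard facts about this process [3, Chapter III]. Its size divided by $e^{\lambda\tau}$ converges almost surely to a finite positive limit. The second moment of its size is $O(e^{2\lambda\tau})$.

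Writing $g_j$ for the density of $\Gamma_j$, we also have
$$\sum_{j\ge1}D^{j-1}g_j(y)=e^{\lambda y},\qquad \sum_{j\ge0}D^jP(\Gamma_j\le y)\le2e^{\lambda y}.\tag{3}$$

**LEMMA 2.** *If $k=o(n)$, the expected number of ghosts born by time $t$ is $o(k)$.*

PROOF. Each ghost has a shortest prefix $w$ that is a ghost. This $w$ shares its endpoint with some walk $w'$ born earlier, which cannot extend $w$. Given $T_w$ and $T_{w'}$, by (3) the expected number of extensions of $w$ born by time $t$, counting $w$, is at most $2e^{\lambda(t-T_w)}$.

Let $w_0$ be the longest common prefix of $w$ and $w'$. Suppose they continue beyond it for $i\ge1$ and $j\ge0$ edges. Going backward along $w$ to the end of $w_0$, and then forward along $w'$, traces a closed walk of length $i+j$. This closed walk, the number $i$ and the reversal of $w_0$ determine the source, $w$ and $w'$.

There are at most $dD^{h-1}$ choices for a reversal of length $h\ge1$. By (3), summing the law of $T_{w_0}$ over all choices gives at most a unit mass at $0$ plus the density $d\,e^{\lambda\tau}$. Each source has probability $1/n$. The expected number of ghosts is therefore at most
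$$\frac{2k}{n}\Big(F(t)+d\int_0^tF(t-\tau)\,\mathrm d\tau\Big),\tag{4}$$
where, with $\Gamma_i$ and $\Gamma_j'$ independent,
$$F(y)=\sum_{i\ge1,\;j\ge0}W_{i+j}\,E\big[e^{-\lambda\Gamma_i};\ \Gamma_j'<\Gamma_i\le y\big].$$

We use a bound of the form $W_\ell\le dD^{\ell-1}+n\epsilon_\ell$. By (3), the first term contributes at most
$$d\int_0^y e^{\lambda u}\,e^{-\lambda u}\,2e^{\lambda u}\,\mathrm du=O(e^{\lambda y})$$
to $F(y)$. Its contribution to (4) is $O(k^2/n)=o(k)$.

For the second term, observe that
$$E\big[e^{-\lambda\Gamma_i};\ \Gamma_j'<\Gamma_i\big]\le E\,e^{-\lambda(\Gamma_i+\Gamma_j')/2}=(2/d)^{i+j}.$$
Its contribution to (4) is thus at most
$$2k(1+dt)\sum_{\ell\ge1}\ell\,\epsilon_\ell\,(2/d)^\ell.\tag{5}$$

A closed walk of length $\ell$ contains a cycle of length at most $\ell$, and starts within distance $\ell$ of it. For $\ell\le\sqrt{\log n}$, Definition 2 therefore gives $W_\ell\le n^{1/2+o(1)}$, and we take $\epsilon_\ell=n^{-1/2+o(1)}$.

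For larger $\ell$, take $\epsilon_\ell=2(\ell+1)e^{\eta\ell}D^{\ell/2}$ from Lemma 1(b). Since $2\sqrt D<d$, the sum in (5) is at most $e^{-\Omega(\sqrt{\log n})}$. As $t=O(\log n)$, (5) is $o(k)$. □

Now cut the process at a time $t-s$. Let $\mathcal E$ be the set of walks that are live at that time and have a real parent, and let $N=|\mathcal E|$. Their last edges are distinct directed edges with tails in $S(t-s)$.

The *family* of $e\in\mathcal E$ consists of its extensions born by time $t$, including $e$ if it is born. A member has *depth* $j$ if it has $j-1$ more edges than $e$. A node of $S$ inherits the depth of its real walk, and nodes of $S(t-s)$ have depth $0$. A node of depth $j$ lies within distance $j$ of $S(t-s)$.

Given the history up to time $t-s$, the families are independent. Each of the $D^{j-1}$ potential members of depth $j$ in a family is born by time $t$ with probability $P(\Gamma_j\le s)$. So the mean family size is $z=(e^{\lambda s}-1)/\lambda$, and we can define a random variable $J$ by
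$$P(J=j)=D^{j-1}P(\Gamma_j\le s)/z,\qquad j\ge1.$$

**LEMMA 3.** *Suppose $k=o(n)$, $s\to\infty$ and $t-s\to\infty$. Then:*

*(a) $N$ and $|S(t-s)|$ are $\Theta_P(ke^{-\lambda s})$, and $|S|=(1+o_P(1))Nz=\Theta_P(k)$.*

*(b) For any deterministic $\rho=\rho(n)\ge0$, the fraction of nodes of $S$ with depth at most $\rho$ is $P(J\le\rho)+o_P(1)$.*

*(c) $(J-Ds)/\sqrt{Ds}$ converges in law to a standard normal variable.*

PROOF. At time $t-s$, the numbers of born and of live walks are $\Theta_P(ke^{-\lambda s})$. By Lemma 2, only $o_P(ke^{-\lambda s})$ born walks are ghosts, and each has $D$ children. This proves the first part of (a).

Given the history up to time $t-s$, the total number of family members of depth at most $\rho$ has mean $NzP(J\le\rho)$ and variance $O(Nz^2)$. By Chebyshev's inequality it equals $Nz\,(P(J\le\rho)+o_P(1))$. This also holds for $\rho=\infty$. Removing the ghosts and adding $S(t-s)$ changes these counts by $o_P(k)$. This proves the rest of (a), and (b).

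Finally,
$$P(J=j)=\int_0^s\frac{e^{\lambda y}}{z}\;e^{-Dy}\frac{(Dy)^{j-1}}{(j-1)!}\,\mathrm dy .$$
So $J-1$ is Poisson with a random mean $Dy$, where $s-y$ is bounded in probability. The central limit theorem for Poisson variables gives (c). □

## 5. FALSE POSITIVES ON EXPANDERS

Recall the notation
$$k=e^{\lambda t},\qquad m=qk,\qquad R=\log_D\frac nm,\qquad \mu=\frac D\lambda\log\frac1q.$$
The next two theorems assume that $G$ is near-Ramanujan and that
$$k=o(n),\qquad m=\omega(\log n),\qquad \frac{R-\mu}{\sqrt R}\to x\in[-\infty,\infty].\tag{6}$$
Then $R\to\infty$, $m/R\to\infty$ and $\sigma=\Theta_P(m)$.

Both proofs use the following consequence of Lemma 3(c). If $s\to\infty$, $Ds=\mu+o(\sqrt R)$ and $\rho=R+o(\sqrt R)$, then
$$P(J\le\rho)\to\Phi(x).\tag{7}$$
Indeed, $(\rho-Ds)/\sqrt{Ds}\to x$. This is immediate for finite $x$. It follows for infinite $x$ because $(\rho-y)/\sqrt y$ decreases in $y$.

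**Adversarial False Positives:** For the algorithm, we cut the epidemic when it has somewhat fewer than $m$ nodes. For the converse, we cut it when it has somewhat more. The two cuts change the typical depth by only $O(\log R)$, which is why the bounds meet.

**THEOREM 2. [Ball Peeling]** *Assume (6), and let $0\le f<\Phi(x)$. Fix $\alpha$ with $f<\alpha(1+f)<\Phi(x)$. Then the error probability of the Ball Peeling Algorithm tends to $0$ against every adversary. If $x=\infty$, the choice $\alpha=1/2$ works for every $f<1$.*

PROOF. Under either type of infection, the algorithm's radius is $r=R+O_P(1)$.

We begin with the Type II error. Put $M=R\min(R,\sqrt{m/R})$, so that $M/R\to\infty$, $M=o(m)$ and $M\le R^2$. Choose $s$ with $e^{\lambda s}=M/q$. Then $s\to\infty$, $ke^{-\lambda s}=m/M\to\infty$ and $Ds=\mu+O(\log R)$.

Apply Lemma 3 and (7) with $\rho=R-\log R$. At least a fraction $\Phi(x)-o_P(1)$ of $S$ lies within distance $\rho$ of $S(t-s)$. Reporting is independent of the epidemic, so the same holds for $S_r$.

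With high probability $\rho\le r$. When the algorithm ends, each ball of radius $r$ centered in $S(t-s)$ holds fewer than $r$ remaining reports. Together they hold at most
$$r\,|S(t-s)|=O_P(Rm/M)=o_P(m).$$
Whatever the adversary does, at least $(\Phi(x)-o_P(1))\sigma$ reports have therefore been removed. With high probability this exceeds $\alpha|\bar S_r|$.

For the Type I error, condition on $\sigma$, which determines $r$. Since $\sigma\le|\bar S_r|\le2\sigma$, we have $n/(2\sigma)\le D^r\le Dn/\sigma$. The algorithm removes at most $2\sigma/r$ balls, each with at most $3D^r$ nodes. Their union covers at most a fraction $6D/r$ of the graph. The number of possible unions is at most
$$\Big(\frac{enr}{2\sigma}\Big)^{2\sigma/r}\le(erD^r)^{2\sigma/r}=e^{O(\sigma)}.$$

Fix $\epsilon>0$. For $r>6D$, a given union contains $\epsilon\sigma$ of the uniformly placed true reports with probability at most $2^\sigma(6D/r)^{\epsilon\sigma}$. Since $r$ and $\sigma$ tend to infinity in probability, with high probability no union does. At most $(f+\epsilon)\sigma$ reports are then removed, which is less than $\alpha|\bar S_r|$ for small $\epsilon$. □

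No other algorithm tolerates more, whatever its running time.

**THEOREM 3. [Converse]** *Assume (6), and let $f>\Phi(x)$. Then some adversary makes the error probability of every algorithm tend to $1/2$. Hence the tolerance is exactly $\Phi(x)$.*

PROOF. If $x=\infty$, then $f>1$. Inequality (2) holds for any set $S_r'$ of size $\sigma$, and the attack of Theorem 1 applies with $S_r'$ chosen uniformly. This is the case treated in [15].

Suppose $x<\infty$. Then $\mu\ge R-O(\sqrt R)$, so $1/q\ge e^{\Omega(R)}$ and $q\to0$. Take any list $\mathcal C$ with $\log|\mathcal C|=O(mR)$. By Theorem 1(b), it suffices to show that its score is at most $\Phi(x)+o_P(1)$.

Choose $s$ with $e^{\lambda s}=1/(qR^2)$. Then $s\to\infty$, $t-s\to\infty$ and $Ds=\mu-O(\log R)$. By Lemma 3(a), $N=\Theta_P(mR^2)$. We condition on the history up to time $t-s$, and may assume $N\ge m$.

*Deep members are spread evenly on average.* Since $R=O(\log n)$, we have $\eta R=o(\sqrt R)$. So we can choose $\rho=R+o(\sqrt R)$ with $\rho-R=\omega(\log R+\eta R)$. Apply Lemma 1(a) to the last edges of the walks in $\mathcal E$. For every region $C$ and every $j>\rho$,
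$$|p_j(C)-\pi(C)|\le\frac{\sqrt n}{2}\|p_j-\pi\|_2\le j\,e^{\eta j}\sqrt{d\,D^{R-j+1}}=o(1).$$
This is uniform in $j$, because for large $n$ the last bound decreases on $j\ge\rho$.

Let $Z_e$ be the size of the family of $e$. Let $Z_e(C)$ count its members that have depth greater than $\rho$ and end in $C$. Then
$$\sum_{e\in\mathcal E}EZ_e(C)=Nz\sum_{j>\rho}P(J=j)\,p_j(C)\le Nz\,(\pi(C)+o(1)).$$

*The bound holds for the whole list at once.* Fix $\epsilon,K>0$. The variables $\min(Z_e(C),Kz)$ are independent and lie in $[0,Kz]$. By Hoeffding's inequality, their sum exceeds its mean by $\epsilon Nz$ with probability at most $e^{-2\epsilon^2N/K^2}$. Since $N=\Theta_P(mR^2)$ and $\log|\mathcal C|=O(mR)$, with high probability this happens for no $C\in\mathcal C$.

For every $C$, the truncation discards at most $\sum_eZ_e\mathbf 1_{\{Z_e>Kz\}}$. This quantity has mean at most $N\,EZ_e^2/(Kz)=O(Nz/K)$. Let $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. We obtain
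$$\max_{C\in\mathcal C}\Big(\frac1{Nz}\sum_{e}Z_e(C)-\pi(C)\Big)\le o_P(1).\tag{8}$$

Each node of $C\cap S$ either has depth at most $\rho$ or is counted in $\sum_eZ_e(C)$. By Lemma 3, (7) and (8), simultaneously for all $C\in\mathcal C$,
$$\frac{|C\cap S|}{|S|}\le\Phi(x)+\frac{|C|}n+o_P(1).$$
This is the required bound on the score. □

On a polynomial scale the Gaussian window shrinks to a point. Recall that $\kappa=D\log D/\lambda>1$ and $b^*=(\kappa a-1)/(\kappa-1)$.

**COROLLARY 2.** *Let $G$ be near-Ramanujan, $k=n^a$ and $m=n^b$, with $0<b\le a<1$. The tolerance is $1$ if $b>b^*$, is $1/2$ if $b=b^*$, and is $0$ if $b<b^*$.*

PROOF. Here $R-\mu=(\kappa-1)(b-b^*)\log_Dn$, so $x$ is $\infty$, $0$ or $-\infty$, respectively. □

**Random False Positives:** Zero tolerance could have the uninteresting explanation that the epidemic is undetectable even without an adversary. We now rule this out in a range below $b^*$. A polynomially small share of the reports lies unusually close to the source. Random false positives cannot imitate this cluster, although an adversary can.

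Put $\theta=(\log D)/\lambda$, which lies in $(0,1)$.

**THEOREM 4. [Random False Positives]** *Let $G$ be near-Ramanujan, $k=n^a$ and $m=n^b$, where $1/\kappa<a<1$ and $(1-\theta)b^*<b\le a$. For every fixed $f\ge0$, the Median Ball Algorithm with suitable $\alpha=\alpha(n)$ and $r=r(n)$ has vanishing error against random false positives.*

PROOF. Choose $\delta>0$ so small that
$$u:=a-b^*-\delta>0\qquad\text{and}\qquad\gamma:=(1-\theta)(b^*+\delta)<b.$$
Fix $0<\epsilon<\min\big(b-\gamma,\,(\kappa-1)\delta\big)$, and set
$$t'=\frac{u\log n}{\lambda},\qquad h=\big\lfloor t-t'-(\log n)^{2/3}\big\rfloor,$$
$$r=\big\lceil Dt'+\sqrt{\log n}\,\big\rceil+h,\qquad\alpha=n^{-\gamma-\epsilon}.$$
Then $D^{Dt'}=n^{\kappa u}$ and $D^h=n^{\theta(b^*+\delta)+o(1)}$. Using $\kappa(a-b^*)=1-b^*$, we get
$$n^uD^h=n^{a-\gamma+o(1)},\qquad D^r=n^{1-\gamma-(\kappa-1)\delta+o(1)}.\tag{9}$$

Consider the Type II error. Apply Lemma 3 at time $t'$, with $t'-s=\log\log\log n$ and $\rho=Ds$. With high probability, a third of $S(t')$ lies within distance $Dt'$ of $S(t'-s)$. The latter set is connected, contains the source, and has $O_P((\log\log n)^\lambda)$ nodes. So with high probability there is a set $Q\subseteq S(t')$, determined at time $t'$, of at least $n^{u-o(1)}$ nodes within distance $r-h$ of the source.

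Apply Lemma 1(a) to all directed edges with tail in $Q$. By (9),
$$\|p_h\|_2^2=\frac1n+\|p_h-\pi\|_2^2\le n^{-(a-\gamma)+o(1)}.$$
By Cauchy–Schwarz, the support of $p_h$ has at least $n^{a-\gamma-o(1)}$ nodes.

Each of these nodes lies within distance $h$ of $Q$. Given the history up to time $t'$, it is infected by time $t$ with probability at least $P(\Gamma_h\le t-t')$, which tends to $1$. By Markov's inequality, with high probability at least half of them are infected. The ball of radius $r$ around the source then holds at least $n^{b-\gamma-o(1)}$ true reports with high probability. This exceeds the threshold $\alpha|\bar S_r|=\Theta_P(n^{b-\gamma-\epsilon})$.

For the Type I error, note that $\bar S_r$ is uniform given its size. By (9), each ball of radius $r$ covers at most a fraction $3D^r/n=o(\alpha)$ of the graph. It holds $\alpha|\bar S_r|$ reports with probability at most
$$\Big(\frac{3eD^r}{\alpha n}\Big)^{\alpha|\bar S_r|}\le2^{-\alpha|\bar S_r|}$$
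for large $n$. Since $b-\gamma-\epsilon>0$, a union bound over the $n$ balls finishes the proof. □

Thus, throughout the range $(1-\theta)b^*<b<b^*$, detection survives any fixed ratio of random false positives and no fixed positive ratio of adversarial ones. For $d=3$ and $a=0.9$, the endpoints are approximately $0.197$ and $0.641$, which gives the example in the abstract. The upper endpoint is exact. We do not claim that the lower one is optimal.
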